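# On the shape of weak sharp solution sets in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which sets can be weak sharp solution sets of convex vector optimization problems in Banach spaces. We consider Lipschitz problems with the domination property and a compact solution set on which the objective is one-to-one. For two criteria the sets that occur are, apart from single points, exactly the arcs of finite total curvature which at each point are crossed transversally by a hyperplane meeting them nowhere else. In Hilbert spaces the variation of the unit tangent of such an arc is at most $\pi L/(2\tau)$, where $L$ is the Lipschitz constant and $\tau$ the sharpness constant. This bound is best possible. For any finite number of criteria we show that, near inner efficient points, the solution is a Lipschitz and delta-convex function of its value. This extends to uniformly weak sharp convex problems with finitely many parameters.

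**Keywords:** vector optimization, weak sharp solutions, total curvature, delta-convex mappings, stability.

## 1. Introduction

Let $X$ be a real Banach space and let the Euclidean space $Y=R^m$ be ordered by a closed convex pointed cone $\mathcal K$ with nonempty interior. We study the problem

$$(VOP)\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A .$$

Throughout, the problem is *convex*: $A\subset X$ is closed and convex, and $f:X\to Y$ is $\mathcal K$-convex. A point $\alpha\in f(A)$ is efficient if $f(A)\cap(\alpha-\mathcal K)=\{\alpha\}$. We write $E$ for the set of efficient points and $S=A\cap f^{-1}(E)$ for the solution set.

Extending a definition of Deng and Yang (2004), Bednarczuk (2007) calls $S$ weak sharp if $d(f(x),E)\ge\tau d(x,S)$ on $A$ for some $\tau>0$. Her stability theorems also use a stronger property, $S_\alpha$-weak sharpness, uniformly in $\alpha\in E$. In scalar optimization weak sharpness does not restrict the shape of $S$, since every nonempty closed convex set is the set of weak sharp minima of its distance function.

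For vector problems, weak sharpness and the structure of $S$ have been studied in the piecewise linear case, see Zheng and Yang (2008); Yang and Yen (2010); Hu, Yang and Zheng (2024). Bao and Cao (2026) use a local form of weak sharpness to compute second-order derivatives of solution mappings under differentiability assumptions on the data. The topology of $S$ for smooth strongly convex problems is described by Hamada et al. (2020).

In convex analysis the closest results are those of Zajíček (1979) and Rataj and Zajíček (2017), who cover singular sets of convex functions by delta-convex surfaces. The same mechanism yields delta-convexity once uniform $S_\alpha$-weak sharpness is known. Weak sharpness, however, controls only the distance to the whole of $S$, and does not say which solution is close to a given point.

Our aim is to determine the shape of $S$ under weak sharpness, for Lipschitz problems with the domination property in which $S$ is compact and $f$ is one-to-one on $S$. Section 2 contains definitions and a criterion for delta-convexity. In Section 3 we treat parametric problems and show that, near inner efficient points, weak sharpness implies both $S_\alpha$-weak sharpness and delta-convex dependence of solutions. In Section 4 we obtain, for two criteria, the curvature bound and the characterization of the possible sets $S$. For $m\ge3$ our description is local, and we make no claim at efficient points which are not inner.

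## 2. Weak sharp solutions and delta-convex mappings

We write $\bar B(a,r)$ for a closed ball and $d(x,C)$ for the distance from $x$ to $C$. For $\alpha\in E$ let $S_\alpha=\{x\in A: f(x)=\alpha\}$.

DEFINITION 1 (see Bednarczuk, 2007) *The set $S$ is* weak sharp *with constant $\tau>0$ if*
$$d(f(x),E)\ge\tau\, d(x,S)\quad\text{for all } x\in A. \tag{1}$$
*Given $\alpha\in E$, it is* $S_\alpha$-weak sharp *with constant $\tau>0$ if*
$$d(f(x)-\alpha,-\mathcal K)\ge\tau\, d(x,S_\alpha)\quad\text{for all } x\in A. \tag{2}$$

If (2) holds for all $\alpha\in E$ with one constant, then (1) holds. The *domination property* (DP) means that $f(A)\subset E+\mathcal K$. We call $\alpha\in E$ an *inner* efficient point if all boundary points of $f(A)+\mathcal K$ sufficiently close to $\alpha$ belong to $E$.

For a convex function $\varphi$, points $v,w$ and $\lambda\in[0,1]$ put
$$v_\lambda=(1-\lambda)v+\lambda w,\qquad G_\varphi(v,w,\lambda)=(1-\lambda)\varphi(v)+\lambda\varphi(w)-\varphi(v_\lambda).$$

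DEFINITION 2 (see Veselý and Zajíček, 1989) *A continuous mapping $\sigma$ from an open convex subset of $R^k$ into $X$ is* delta-convex, *with a continuous convex* control function *$\varphi$, if for all $v,w,\lambda$*
$$\|(1-\lambda)\sigma(v)+\lambda\sigma(w)-\sigma(v_\lambda)\|\le G_\varphi(v,w,\lambda). \tag{3}$$

For $X=R^n$ the coordinates of such a mapping are differences of convex functions. Hence they are directionally differentiable and, by Alexandrov's theorem, have second-order expansions almost everywhere.

Weak sharpness will give (3) only up to a shift of the point $v_\lambda$. The next proposition removes the shift.

PROPOSITION 1 *Let $\Omega_1\subset\Omega$ be open balls in $R^k$ centred at $w_0$. Let $\varphi:\Omega\to R$ be convex and Lipschitz, and let $\sigma:\Omega\to X$ be continuous and bounded. Suppose there is $\Lambda>0$ such that for all $v,w\in\Omega_1$ and $\lambda\in[0,1]$ some $z\in\Omega$ satisfies*
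$$\|z-v_\lambda\|\le\Lambda G,\qquad \|(1-\lambda)\sigma(v)+\lambda\sigma(w)-\sigma(z)\|\le\Lambda G, \tag{4}$$
*where $G=G_\varphi(v,w,\lambda)$. Then on some ball centred at $w_0$ the mapping $\sigma$ is Lipschitz and delta-convex, with a multiple of $\varphi$ as control function.*

*Proof.* We may assume that $\varphi$ is 1-Lipschitz and $\Lambda\ge1$. Put $\varepsilon=1/(40\Lambda)$.

*Step 1.* Suppose that on $\bar B(a,2h)\subset\Omega_1$ the function $\varphi$ is the sum of an affine function and a $2\varepsilon$-Lipschitz function. Let $y\in X$ and $Q\ge0$, and suppose that each point of $\bar B(a,h)$ lies within $h/8$ of a point $z$ with $\|\sigma(z)-y\|\le Q$. We claim that
$$\|\sigma(a)-y\|\le Q+h. \tag{5}$$

We use an iteration of Lyusternik–Graves type. Choose $z_0$ with $\|z_0-a\|\le h/8$ and $\|\sigma(z_0)-y\|\le Q$. Given $z_n$ with $0<r_n:=\|z_n-a\|\le h/8$, put
$$b=a+h(a-z_n)/r_n,\qquad \lambda=r_n/(h+r_n),$$
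so that $a=(1-\lambda)z_n+\lambda b$. Choose $b'$ with $\|b'-b\|\le h/8$ and $\|\sigma(b')-y\|\le Q$. Then
$$G_\varphi(z_n,b',\lambda)\le4\varepsilon\lambda\|b'-z_n\|\le5\varepsilon r_n=r_n/(8\Lambda).$$
By (4) there is $z_{n+1}$ with
$$r_{n+1}\le\frac{\lambda h}8+\frac{r_n}8\le \frac{r_n}4,\qquad \|\sigma(z_{n+1})-y\|\le\max\{\|\sigma(z_n)-y\|,Q\}+\frac{r_n}8 .$$
The sequence reaches $a$ or converges to $a$, and (5) follows by continuity.

*Step 2.* Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\bar B(0,1)$ vanishing at $0$. It is compact in the supremum norm. For each $\psi\in\mathcal C$ choose an interior point $\theta_0$ at which $\psi$ is differentiable, and let $\ell$ be the tangent affine function there. Then choose $q>0$ such that
$$\bar B(\theta_0,4q)\subset\bar B(0,1),\qquad |\psi-\ell|\le\varepsilon q\ \text{ on }\bar B(\theta_0,4q).$$
Put $\delta_\psi=\varepsilon q$.

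Fix a ball $\bar B(v_0,R_0)\subset\Omega_1$. For $0<r\le R_0$ define
$$\varphi_r(\theta)=\frac{\varphi(v_0+r\theta)-\varphi(v_0)}r,\qquad \omega(r)=1+\frac1r\sup_{\|v-v_0\|\le r}\|\sigma(v)-\sigma(v_0)\|.$$
The functions $\varphi_r\in\mathcal C$ are continuous and nondecreasing in $r$. Hence
$$J_\psi=\{r\in(0,R_0]:\|\varphi_r-\psi\|_\infty<\delta_\psi\}$$
is a relatively open interval. We claim that
$$\omega(r)\le(7/\delta_\psi)\,\omega(R)\quad\text{for } r\le R \text{ in } J_\psi. \tag{6}$$

Write $\delta=\delta_\psi$ and translate so that $v_0=0$, $\varphi(0)=0$, $\sigma(0)=0$. If $r\ge\delta R$, then $\omega(r)\le\omega(R)/\delta$. Otherwise $\rho=r/\delta$ lies between $r$ and $R$, so $\rho\in J_\psi$. Put $h=q\rho$, so that $r=\varepsilon h$. For $\|v\|\le r$ and $\|\theta\|\le1$,
$$G_\varphi(v,R\theta,\rho/R)\le2r+\rho\,(\varphi_R(\theta)-\varphi_\rho(\theta))\le2r+2\delta\rho=4r.$$
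Thus (4) gives a point $z$ with
$$\|z-\rho\theta\|\le5\Lambda r=h/8,\qquad \|\sigma(z)-\sigma(v)\|\le2\rho(\omega(R)-1)+4\Lambda r\le2\rho\,\omega(R).$$

The convex function $\varphi_\rho-\ell$ is bounded in modulus by $2\varepsilon q$ on $\bar B(\theta_0,4q)$, so it is $2\varepsilon$-Lipschitz on $\bar B(\theta_0,2q)$. Step 1 therefore applies with $a=\rho\theta_0$, $y=\sigma(v)$ and $Q=2\rho\,\omega(R)$. It gives
$$\|\sigma(\rho\theta_0)-\sigma(v)\|\le3\rho\,\omega(R).$$
The same estimate holds for $v=0$. Hence $\|\sigma(v)\|\le6r\,\omega(R)/\delta$, which proves (6).

*Step 3.* Cover $\mathcal C$ by finitely many open balls with centres $\psi_i$ and radii $\delta_{\psi_i}$. This cover does not depend on $v_0$, and the intervals $J_{\psi_i}$ cover $(0,R_0]$. Passing from $r$ to $R_0$ through a minimal subcover of $[r,R_0]$, we use (6) at most once for each $i$. Thus
$$\omega(r)\le\Big(1+\frac{2\sup\|\sigma\|}{R_0}\Big)\prod_i\frac7{\delta_{\psi_i}}\quad\text{for } 0<r\le R_0.$$
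One $R_0$ serves for all $v_0$ near $w_0$, so $\sigma$ is Lipschitz near $w_0$, with a constant $M$. For $v,w$ close enough to $w_0$, the point $z$ in (4) lies in this neighbourhood. Hence (3) holds with the control function $(1+M)\Lambda\varphi$. ∎

## 3. Delta-convexity of solutions to parametric problems

Let $U$ be a Euclidean space and let $F:U\rightrightarrows X$, $F(u)=A(u)$. We turn to the problems

$$(VOP)_u\qquad \mathcal K-\min f(x)\quad\text{subject to } x\in A(u),$$

with the corresponding sets $E(u)$, $S(u)$ and $S_\eta(u)$. The case $U=\{0\}$ is (VOP).

Fix a unit vector $e\in\operatorname{int}\mathcal K$ and put $P(u)=f(A(u))+\mathcal K$. For $w=(u,t)\in U\times e^\perp$ define
$$\varphi(w)=\inf\{h\in R: t+he\in P(u)\},\qquad \beta(w)=t+\varphi(w)e .$$
Every $\eta\in E(u)$ equals $\beta(u,t)$, where $t$ is the orthogonal projection of $\eta$ onto $e^\perp$.

THEOREM 1 *Let $V\subset\operatorname{dom}F$ be an open ball centred at $u_0$. Let $f$ be $\mathcal K$-convex, and Lipschitz on $\bigcup_{u\in V}A(u)$ with constant $L$. Assume that*

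(i) *the graph of $F$ is closed and convex,*

(ii) *for $u\in V$, (DP) holds for $(VOP)_u$, $f$ is one-to-one on $S(u)$, and $S(u)$ lies in a fixed compact set $W$,*

(iii) *the sets $S(u)$, $u\in V$, are weak sharp with one constant $\tau$.*

*Let $\alpha_0=\beta(w_0)$, $w_0=(u_0,t_0)$, be an inner efficient point of $(VOP)_{u_0}$. Then there are an open ball $\Omega_0$ centred at $w_0$ and $\tau'>0$ with the following properties.*

(a) *For $w=(u,t)\in\Omega_0$ we have $\beta(w)\in E(u)$. The unique solution $\sigma(w)\in S(u)$ with value $\beta(w)$ is a Lipschitz and delta-convex function of $w\in\Omega_0$, controlled by a multiple of $\varphi$.*

(b) *For $w=(u,t)\in\Omega_0$ and $\eta=\beta(w)$, the set $S(u)$ is $S_\eta(u)$-weak sharp with constant $\tau'$.*

*Proof.* By (ii), $P(u)=f(A(u)\cap W)+\mathcal K$ for $u\in V$. Hence $P(u)$ is closed and $\varphi$ is finite on $V\times e^\perp$. By (i), $\varphi$ is convex, and so locally Lipschitz. The set $P(u)$ is the epigraph of $\varphi(u,\cdot)$ in the direction $e$, and its boundary consists of the points $\beta(u,t)$.

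For $w=(u,t)$ choose a unit vector $\nu_w$ with $\langle\nu_w,y-\beta(w)\rangle\ge0$ for all $y\in P(u)$. It is nonnegative on $\mathcal K$. We claim that there are $c>0$ and a ball $\Omega$ centred at $w_0$ such that
$$\langle\nu_w,k\rangle\ge c\|k\|\quad\text{for } w\in\Omega,\ k\in\mathcal K .$$
If not, passing to a limit and using the continuity of $\varphi$, we find a hyperplane supporting $P(u_0)$ at $\alpha_0$ which is parallel to a nonzero $k\in\mathcal K$. The points $\alpha_0+hk$, $h>0$, are then boundary points of $P(u_0)$ and are not efficient. This is impossible because $\alpha_0$ is inner. Shrinking $\Omega$, we may assume that its closure lies in $V\times e^\perp$.

Let $w=(u,t)\in\Omega$ and $y\in P(u)$. If $y-\beta(w)=z-k$ with $k\in\mathcal K$, then $c\|k\|\le\langle\nu_w,z\rangle\le\|z\|$. Consequently, with $C=1+1/c$,
$$\|y-\beta(w)\|\le C\,d(y-\beta(w),-\mathcal K). \tag{7}$$
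In particular $\beta(w)$ is a minimal point of $P(u)$, so $\beta(w)\in E(u)$ and $\sigma$ is defined on $\Omega$. If $w_n\to w$ in $\Omega$, every cluster point of $(\sigma(w_n))\subset W$ lies in $A(u)$ and has the value $\beta(w)$. It therefore equals $\sigma(w)$, and $\sigma$ is continuous.

Now take $x\in A(u)$ and put $\Delta=d(f(x)-\beta(w),-\mathcal K)$. By (7) and (iii), there is $s\in S(u)$ with $\|x-s\|\le2C\Delta/\tau$; if $\Delta=0$ we take $s=x$. Write $f(s)=\beta(u,t')$. Then $\|t'-t\|\le\|f(s)-\beta(w)\|\le L\|x-s\|+C\Delta$. Thus, for a constant $\Lambda$ independent of $w$ and $x$,
$$\|x-s\|\le\Lambda\Delta,\qquad\|t'-t\|\le\Lambda\Delta. \tag{8}$$

To prove (a), let $v,w$ be close to $w_0$, write $v_\lambda=(u,t)$ and put $x=(1-\lambda)\sigma(v)+\lambda\sigma(w)$. By convexity,
$$x\in A(u),\qquad f(x)\in\beta(v_\lambda)+G_\varphi(v,w,\lambda)\,e-\mathcal K .$$
So (8) applies at $v_\lambda$ with $\Delta\le G_\varphi(v,w,\lambda)$. If $v,w$ are close enough to $w_0$, then $z=(u,t')\in\Omega$ and $s=\sigma(z)$. This is (4), and Proposition 1 gives (a).

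To prove (b), let $\sigma$ be $M$-Lipschitz on $\bar B(w_0,2r)$ and let $\|w-w_0\|<r$. For $x\in A(u)$ take $s$ and $t'$ as in (8). If $\|t'-t\|\le r$, then $\|s-\sigma(w)\|\le M\|t'-t\|$. Otherwise $\|s-\sigma(w)\|\le r^{-1}\operatorname{diam}W\,\|t'-t\|$. In both cases
$$\|x-\sigma(w)\|\le\Lambda(1+M+r^{-1}\operatorname{diam}W)\,\Delta. \qquad ∎$$

Thus, under (i) and (ii) and near inner efficient points, uniform weak sharpness already implies the uniform $S_\eta(u)$-weak sharpness assumed in Theorem 3 of Bednarczuk (2007). The following examples show that neither injectivity nor weak sharpness can be dropped, and that delta-convexity cannot be improved. In all of them $\mathcal K=R^m_+$.

EXAMPLE 1 Let $A=[-1,1]^2$, $g(t,z)=\max\{|t|,z^2\}$ and $f=(g+2t,\,g-2t)$. Then $S=\{(t,z)\in A:z^2\le|t|\}$ and $d((t,z),S)\le g(t,z)-|t|$. The Lipschitz function $(y_1+y_2)/2-|y_1-y_2|/4$ vanishes on $E$ and equals $g(t,z)-|t|$ at $y=f(t,z)$. Hence $S$ is weak sharp. The efficient point $0$ is inner, $S_0=\{0\}$ and $f(0,z)=(z^2,z^2)$. So $S$ is not $S_0$-weak sharp.

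EXAMPLE 2 Let $\psi:[0,1]\to[0,1]$ be any 1-Lipschitz function. The function
$$g(t,z)=\max_{0\le r\le1}\{2rt-r^2+(z-\psi(r))^2\}$$
is convex. On $A=[0,1]^2$ it satisfies $g(t,z)\ge t^2+(z-\psi(t))^2$ and $g(t,\psi(t))=t^2$. For $f=(g+3t,\,g-3t)$ the set $S$ is therefore the graph of $\psi$, and $f$ is one-to-one on it. So every such graph occurs if only quadratic growth is required.

EXAMPLE 3 Let $\mathbf 1=(1,\dots,1)\in R^m$, let $D\subset\mathbf 1^\perp$ be a closed ball and let $Z$ be a Banach space. Let $g:\mathbf 1^\perp\to Z$ be Lipschitz and delta-convex, with a Lipschitz control function $\chi$. Put
$$A=D\times Z,\qquad f(t,z)=Mt+(\chi(t)+\|z-g(t)\|)\mathbf 1 .$$
By (3) the components of $f$ are convex. Since $\max_i t_i\ge\|t\|/m$ on $\mathbf 1^\perp$, for large $M$ we have
$$\max_i\,[f_i(t,z)-f_i(t',g(t'))]\ge\|t-t'\|+\|z-g(t')\|.$$
Also $f(t,g(t))\le f(t,z)$. Hence $S$ is the graph of $g$ over $D$, and (2) holds for all $\alpha\in E$ with one constant.

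## 4. Weak sharp solution sets for two criteria

In this section we consider convex problems satisfying

(B) $Y=R^2$, $\mathcal K=R^2_+$, $f=(f_1,f_2)$ is Lipschitz on $A$ with constant $L$, (DP) holds, $S$ is compact and has more than one point, and $f$ is one-to-one on $S$.

Under (B), $f:S\to E$ is a homeomorphism and $P=f(A)+\mathcal K=E+\mathcal K$ is closed and convex. Hence $E$ is the graph of a continuous, strictly decreasing convex function $\psi$ on an interval $[a_0,a_1]$. The boundary of $P$ consists of $E$, a vertical half-line and a horizontal half-line. All points of $E$ except its two ends are inner.

We take $e=(1,1)/\sqrt2$ and use the coordinate $t=(y_1-y_2)/\sqrt2$ on $e^\perp$. Then $\varphi$ is 1-Lipschitz and $E=\beta([t_0,t_1])$ for some $t_0<t_1$. As before, $\sigma(t)$ is the solution with value $\beta(t)$.

PROPOSITION 2 *Assume (B) and let $S$ be weak sharp with constant $\tau$.*

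(i) *For $s,s'\in S$, $\lambda\in[0,1]$ and every line $\Pi$ supporting $P$,*
$$\tau\,d\big((1-\lambda)s+\lambda s',S\big)\le d\big((1-\lambda)f(s)+\lambda f(s'),\Pi\big). \tag{9}$$

(ii) *The inverse of $f:S\to E$ is Lipschitz on the whole of $E$.*

*Proof.* (i) Put $x=(1-\lambda)s+\lambda s'$ and $y=(1-\lambda)f(s)+\lambda f(s')$. Since $f(x)\in P$ and $f(x)\le y$, the point $f(x)$ lies in $[a_0,a_1]\times[\psi(a_1),\psi(a_0)]$. Its nearest points on the two half-lines of $\partial P$ are therefore the ends of $E$. Hence
$$d(f(x),E)=d(f(x),\partial P)\le d(f(x),\Pi)\le d(y,\Pi),$$
where the last inequality holds because the inner normal to $\Pi$ is nonnegative. Now apply (1).

(ii) Let $s(a)$ be the solution with $f_1(s(a))=a$. Fix $a^*\in(a_0,a_1]$. Choose $a'\in(a_0,a^*)$ with $\psi'_-(a^*)-\psi'_+(a')\le\tau/(2L)$ and put $a''=(a'+a^*)/2$.

For $a\in[a'',a^*]$ and $0<\lambda<1$ let $x=(1-\lambda)s(a)+\lambda s(a')$. Apply (9) to the left tangent of $E$ at $(a,\psi(a))$. We obtain a solution $s(c)$ with $\|x-s(c)\|\le\lambda(a-a')/(2L)$. As $f_1(x)\le a-\lambda(a-a')$, it follows that $a-c\ge\lambda(a-a')/2$. Consequently
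$$\|s(c)-s(a)\|\le M_0(a-c),\qquad M_0=\frac{2\operatorname{diam}S}{a''-a'}+\frac1L. \tag{10}$$
Here $c<a$, and $c\to a$ as $\lambda\to0$.

Given $a''\le b<a\le a^*$, consider the least $c\in[b,a]$ satisfying (10). If $c>b$, the preceding step applied at $c$ would produce a smaller one. So $c=b$, and $s$ is $M_0$-Lipschitz on $[a'',a^*]$.

Thus $\sigma$ is Lipschitz on a left neighbourhood of each $t\in(t_0,t_1]$. Exchanging $f_1$ and $f_2$ gives the same on a right neighbourhood of each $t\in[t_0,t_1)$. Compactness completes the proof. ∎

DEFINITION 3 *An arc $\Gamma\subset X$ has* finite total curvature *if it has a one-to-one parametrization*
$$\gamma(t)=\gamma(0)+\int_0^tT(r)\,dr,\qquad 0\le t\le\ell,\quad \ell>0,$$
*where $\|T\|=1$ and $T$ is right-continuous, continuous at $\ell$ and of bounded variation. The variation of $T$ is denoted by $\operatorname{tc}(\Gamma)$.*

For a smooth arc in a Hilbert space, $\operatorname{tc}(\Gamma)$ is the integral of the curvature. With this convention a corner of angle $\omega$ contributes $2\sin(\omega/2)$. Put $c_X=1$ if $X$ is a Hilbert space and $c_X=2$ otherwise.

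THEOREM 2 *Assume (B) and let $S$ be weak sharp with constant $\tau$. Let $\Theta\le\pi/2$ be the total turning angle of the convex curve $E$. Then $S$ is an arc of finite total curvature and*
$$\operatorname{tc}(S)\le c_X\frac L\tau\,\Theta\le c_X\frac{\pi L}{2\tau}. \tag{11}$$
*For every $\kappa\ge1$, the supremum of $\operatorname{tc}(S)$ over such problems in the Euclidean space $R^4$, with $f$ linear, $L=1$ and $\tau=1/\kappa$, equals $\pi\kappa/2$.*

*Proof.* Put $\kappa=L/\tau$ and let $M$ be the Lipschitz constant from Proposition 2(ii). For unit vectors $v,v'\in X$,
$$\|v-v'\|\le2\,d(v,R_+v'),\qquad \|v-v'\|\,\|v+v'\|\le2c_X\,d(v,Rv'). \tag{12}$$
The first inequality follows from $|1-\rho|\le\|v-\rho v'\|$ for $\rho\ge0$. Applied to $\pm v'$, it gives the second with $c_X=2$. In a Hilbert space the second is an identity.

*Tangents.* By Theorem 1, each point of $(t_0,t_1)$ has a neighbourhood and a constant $C$ such that $p\circ\sigma+C\varphi$ is convex there for all $p\in X^*$ with $\|p\|\le1$. Writing $[\,\cdot\,]_{a,b}$ for the difference quotient over $[a,b]$, we get in this neighbourhood
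$$\|[\sigma]_{a',b'}-[\sigma]_{a,b}\|\le C([\varphi]_{a',b'}-[\varphi]_{a,b})\quad\text{for } a\le a',\ b\le b'.$$
Hence the one-sided derivatives $\sigma'_\pm$ exist on $(t_0,t_1)$, and $\sigma'_+$ is right-continuous with left limits $\sigma'_-$. Their norms lie between $1/L$ and $\sqrt2M$.

Put $T_\pm=\sigma'_\pm/\|\sigma'_\pm\|$ and $\vartheta_\pm=\arctan\varphi'_\pm$. Since $\sigma$ is bi-Lipschitz, for $t\in(t_0,t_1)$, $v\in X$ and $h\downarrow0$ we have
$$d(\sigma(t)+hv,S)=h\,d\big(v,\ R_+T_+(t)\cup R_+(-T_-(t))\big)+o(h). \tag{13}$$

*Corners.* Fix $t\in(t_0,t_1)$. At this point put
$$w_\pm=\beta'_\pm/\|\sigma'_\pm\|,\qquad \mu=\min\{\|w_+\|,\|w_-\|\}\ge1/M,\qquad\theta=\vartheta_+-\vartheta_- .$$
The angle between $w_+$ and $w_-$ is $\theta\le\pi/2$. The solutions $s_\pm=\sigma(t\pm h/\|\sigma'_\pm(t)\|)$ satisfy
$$s_\pm=\sigma(t)\pm hT_\pm+o(h),\qquad f(s_\pm)=\beta(t)\pm hw_\pm+o(h).$$
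The Lipschitz condition for $s_+$ and $s_-$ gives
$$L\|T_++T_-\|\ge\|w_++w_-\|\ge2\mu\cos(\theta/2)\ge1/M. \tag{14}$$
Apply (9) to the midpoint of $s_+$ and $s_-$, and to both one-sided tangents of $E$ at $\beta(t)$. By (13),
$$\tau\min\{d(T_-,RT_+),\,d(T_+,RT_-)\}\le\mu\sin\theta .$$
Together with (12) and (14) this yields
$$\|T_+(t)-T_-(t)\|\le2c_X\kappa\sin(\theta/2)\le c_X\kappa\,(\vartheta_+(t)-\vartheta_-(t)). \tag{15}$$

*Nearly straight pieces.* Let $0<\varepsilon<1/(3LM)$. Consider an interval $[a,b]\subset(t_0,t_1)$ such that the unit vector $v$ in the direction of $\sigma(b)-\sigma(a)$ is within $\varepsilon$ of both $T_+(a)$ and $T_-(b)$. By (12) and (14),
$$d(v,R_+(-T_-(a)))\ge\tfrac12\Big(\frac1{LM}-\varepsilon\Big)>\varepsilon\ge d(v,R_+T_+(a)).$$
So at $t=a$ the distance in (13) is the distance to the forward ray.

Let $\theta_1$ and $\theta_2$ be the angles which the chord $[\beta(a),\beta(b)]$ makes with the right tangent of $E$ at $\beta(a)$ and the left tangent at $\beta(b)$. Then $\theta_1+\theta_2=\vartheta_-(b)-\vartheta_+(a)$. Apply (9) to $s=\sigma(a)$, $s'=\sigma(b)$ and the first of these tangents, and let $\lambda\to0$. We get
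$$\tau\|\sigma(b)-\sigma(a)\|\,d(v,RT_+(a))\le\|\beta(b)-\beta(a)\|\sin\theta_1 .$$
Hence $d(v,RT_+(a))\le\kappa\theta_1$, and (12) gives $(2-\varepsilon)\|v-T_+(a)\|\le2c_X\kappa\theta_1$. Adding the symmetric estimate at $b$, we obtain
$$\|T_-(b)-T_+(a)\|\le\frac{2c_X\kappa}{2-\varepsilon}\,(\vartheta_-(b)-\vartheta_+(a)). \tag{16}$$

*Summation.* Since $\sigma'_+$ has one-sided limits, any interval $[a,b]\subset(t_0,t_1)$ has a finite partition such that $\sigma'_+$ oscillates arbitrarily little on each open piece. Chords of $\sigma$ are integrals of $\sigma'_+$, so the pieces can be chosen to satisfy the hypothesis of (16). Sum (16) over the pieces and (15) over their right ends, and let $\varepsilon\to0$. This gives
$$\|T_+(b)-T_+(a)\|\le c_X\kappa\,(\vartheta_+(b)-\vartheta_+(a)).$$
Thus the variation of $T_+$ is at most $c_X\kappa\Theta$. In particular $T_+$ has limits at $t_0$ and $t_1$. Reparametrizing $\sigma$ by arc length proves (11).

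*Optimality.* Identify $R^4$ with $\mathbb C^2$ and $R^2$ with $\mathbb C$. Given $\kappa\ge1$ and $n\ge1$, put $k=\sqrt{\kappa^2-1}$ and
$$\xi(t)=(-e^{it},\,kn^{-2}e^{int}),\qquad0\le t\le\pi/2 .$$
Let $A$ be the convex hull of this curve and let $f$ be the projection onto the first coordinate. Then $L=1$, (DP) holds, and $E=\{-e^{it}:0\le t\le\pi/2\}$.

For $x=\sum_j\lambda_j\xi(t_j)\in A$ write $f(x)=-qe^{it}$ with $0<q\le1$ and $0\le t\le\pi/2$. Then
$$\sum_j\lambda_j\sin(t_j-t)=0,\qquad\sum_j\lambda_j(1-\cos(t_j-t))=1-q=d(f(x),E).$$
By variation of constants,
$$\xi(t_j)-\xi(t)=\xi'(t)\sin(t_j-t)+\int_t^{t_j}\sin(t_j-r)\,[\xi''(r)+\xi(r)-\xi(t)]\,dr .$$
The two coordinates of the bracket have moduli $1$ and at most $k$, so its norm is at most $\kappa$. Summing with the weights $\lambda_j$ gives $\|x-\xi(t)\|\le\kappa\,d(f(x),E)$. Hence $S=\xi([0,\pi/2])$, (B) holds, and $S$ is weak sharp with constant $1/\kappa$. Finally, $\|\xi'\|^2=1+k^2/n^2$ and $\|\xi''\|=\kappa$, so
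$$\operatorname{tc}(S)=\frac{\pi\kappa}{2\sqrt{1+k^2/n^2}}\longrightarrow\frac{\pi\kappa}2\quad\text{as } n\to\infty. \qquad ∎$$

Besides finite total curvature, there is exactly one more restriction on $S$.

DEFINITION 4 *An arc of finite total curvature, parametrized as in Definition 3, has the* crossing property *if for each $t\in[0,\ell]$ there is $p\in X^*$ such that*
$$\frac{p(\gamma(s)-\gamma(t))}{s-t}\ge1\quad\text{for all } s\in[0,\ell],\ s\ne t. \tag{17}$$

Equivalently, through each point of the arc passes a closed hyperplane which contains no one-sided tangent at that point and has the earlier and later parts of the arc strictly on opposite sides.

THEOREM 3 *For a set $\Gamma\subset X$ the following conditions are equivalent.*

(i) *$\Gamma$ is the weak sharp solution set of a convex problem satisfying (B).*

(ii) *$\Gamma$ is an arc of finite total curvature with the crossing property.*

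(iii) *$\Gamma$ is the solution set of a convex problem with $A=X$ satisfying (B), and is $S_\alpha$-weak sharp for all $\alpha\in E$ with one constant.*

*Proof.* Clearly (iii) implies (i).

(i) ⇒ (ii). By Theorem 2 only (17) remains to be proved. Fix $t$. By Proposition 2(ii), $f\circ\gamma$ is a bi-Lipschitz parametrization of $E$, which we orient so that $f_1\circ\gamma$ increases. Since $E$ is a convex curve, its chords from $f(\gamma(t))$ to earlier points are bounded away from the vertical direction, and those to later points are bounded away from the horizontal direction. So for some $c>0$,
$$f_1(\gamma(s))\le f_1(\gamma(t))-c|s-t|\ \ (s<t),\qquad f_2(\gamma(s))\le f_2(\gamma(t))-c|s-t|\ \ (s>t).$$

Take a convex combination of the vectors $(\gamma(s)-\gamma(t))/(s-t)$. Write it as $v_-+v_+$, collecting the terms with $s<t$ and with $s>t$, of total weights $\lambda_-$ and $\lambda_+$. For small $h>0$ the points $x_\pm=\gamma(t)\pm hv_\pm$ are convex combinations of solutions, and
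$$f_1(x_-)\le f_1(\gamma(t))-ch\lambda_-,\qquad f_2(x_+)\le f_2(\gamma(t))-ch\lambda_+ .$$
Efficiency of $f(\gamma(t))$ forces $f_1(x_+)\ge f_1(\gamma(t))$ and $f_2(x_-)\ge f_2(\gamma(t))$. Therefore
$$Lh\|v_-+v_+\|\ge\|f(x_+)-f(x_-)\|\ge ch/2 .$$
The convex hull of the difference quotients is thus at a positive distance from $0$, and the separation theorem gives (17).

(ii) ⇒ (iii). We first make (17) uniform. Let $p$ satisfy (17) at $\bar t$. Since $T$ has one-sided limits, there is $\delta>0$ with $p(T(r))\ge1/2$ for $|r-\bar t|\le2\delta$. For $t$ close enough to $\bar t$, the quotient in (17) is then at least $1/2$ for all $s\ne t$. This follows by integration when $|s-t|\le\delta$, and by uniform continuity otherwise.

By compactness and normalization we obtain constants $\delta>0$, $0<c\le1\le C$ and functionals $p_t$, $t\in[0,\ell]$, such that $\|p_t\|\le C$, $p_t(T(t))=1$ and
$$p_t(T(r))\ge c\ \ (|r-t|\le\delta),\qquad \frac{p_t(\gamma(s)-\gamma(t))}{s-t}\ge c\ \ (s\neq t).$$
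Put
$$\eta=\frac c{4C},\qquad M=\max\Big\{\frac{4C}c,\frac2{c\delta}\Big\},\qquad V(t)=t+\operatorname{Var}(T;[0,t]).$$
The seminorm $N_t(x)=\eta\|x-p_t(x)T(t)\|$ vanishes at $T(t)$ and satisfies $N_t(x)\le c\|x\|/2$.

Fix $s\ne t$ and let $J$ be the interval between them. Put $z=\int_JT(r)\,dr$ and $\Delta(r)=|V(r)-V(t)|$. We claim that
$$p_t(z)+N_t(z)\le\int_Je^{M\Delta(r)}dr,\qquad p_t(z)-N_t(z)\ge\int_Je^{-M\Delta(r)}dr. \tag{18}$$
Since $\|T(r)-T(t)\|\le\Delta(r)$, we have
$$|p_t(T(r))-1|+N_t(T(r))\le2C\Delta(r).$$
Integration gives the first inequality in (18), because $1+2C\Delta\le e^{M\Delta}$. If $|J|\le\delta$, the second follows by integrating
$$p_t(T(r))-N_t(T(r))\ge\max\{c/2,\,1-2C\Delta(r)\}\ge\frac1{1+M\Delta(r)}\ge e^{-M\Delta(r)},$$
where the middle inequality uses $M\ge4C/c$. If $|J|>\delta$, then $\Delta(r)\ge|r-t|$ gives
$$p_t(z)-N_t(z)\ge c|J|/2\ge1/M\ge\int_Je^{-M\Delta(r)}dr .$$
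This proves (18).

We now use an exponential change of scale, the classical device for constructing convex functions with prescribed level sets (see Fenchel, 1953). Define
$$b_1(t)=\int_0^te^{MV(r)}dr,\qquad b_2(t)=\int_t^\ell e^{-MV(r)}dr,$$
$$f_1(x)=\max\Big\{0,\ \sup_t\big[b_1(t)+e^{MV(t)}(N_t+p_t)(x-\gamma(t))\big]\Big\},$$
$$f_2(x)=\max\Big\{0,\ \sup_t\big[b_2(t)+e^{-MV(t)}(N_t-p_t)(x-\gamma(t))\big]\Big\}.$$
Both functions are convex and Lipschitz on $X$. The difference $\gamma(s)-\gamma(t)$ equals $z$ for $s>t$ and $-z$ for $s<t$. Hence, by (18), at $x=\gamma(s)$ every term in the definition of $f_i$ is at most $b_i(s)$, with equality for $t=s$. So $f(\gamma(s))=(b_1(s),b_2(s))$.

For $x\in X$ and $t\in[0,\ell]$, use $f_1$ if $p_t(x-\gamma(t))\ge0$ and $f_2$ otherwise. This gives
$$\max_{i=1,2}\,[f_i(x)-b_i(t)]\ge e^{-MV(\ell)}(N_t+|p_t|)(x-\gamma(t))\ge\eta e^{-MV(\ell)}\|x-\gamma(t)\|. \tag{19}$$
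Therefore $\alpha=f(\gamma(t))$ is efficient, $S_\alpha=\{\gamma(t)\}$, and (2) holds with a constant independent of $t$.

It remains to show that every $x\in X$ is dominated by a point of $\Gamma$. If $f_1(x)\ge b_1(\ell)$, then $f(x)\ge(b_1(\ell),0)=f(\gamma(\ell))$. Otherwise $f_1(x)=b_1(t)$ for some $t$, and by (19) either $x=\gamma(t)$ or $f_2(x)>b_2(t)$. Thus (DP) holds and $S=\Gamma$. ∎

By Theorem 3, every circular arc short of a full circle and every helix with finitely many turns is a weak sharp solution set of two convex criteria. Under (B), the spiral $\{te^{it}:1\le t\le1+2\pi\}$ is not one, because its first point lies on a segment joining two later points. Neither is the continuously differentiable graph of $t^3\sin(1/t)$, $0\le t\le1$, whose total curvature is infinite.

## References

BAO, N.X.D. and CAO, T.H. (2026) Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. arXiv:2606.28965.

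BEDNARCZUK, E. (2007) On weak sharp minima in vector optimization with applications to parametric problems. *Control and Cybernetics* **36** (3).

DENG, S. and YANG, X.Q. (2004) Weak sharp minima in multicriteria linear programming. *SIAM J. Optim.* **15**, 456–460.

FENCHEL, W. (1953) *Convex Cones, Sets, and Functions.* Lecture notes, Princeton University.

HAMADA, N., HAYANO, K., ICHIKI, S., KABATA, Y. and TERAMOTO, H. (2020) Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.* **30**; arXiv:1904.03615.

HU, C., YANG, X.Q. and ZHENG, X.Y. (2024) Uniform weak sharp minima for multiobjective optimization problems. *SIAM J. Optim.* **34**, 3699–3722.

RATAJ, J. and ZAJÍČEK, L. (2017) On the structure of sets with positive reach. *Math. Nachr.* **290**; arXiv:1604.08841.

VESELÝ, L. and ZAJÍČEK, L. (1989) Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae* **289**.

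YANG, X.Q. and YEN, N.D. (2010) Structure and weak sharp minimum of the Pareto solution set for piecewise linear multiobjective optimization. *J. Optim. Theory Appl.* **147**, 113–124.

ZAJÍČEK, L. (1979) On the differentiation of convex functions in finite and infinite dimensional spaces. *Czechoslovak Math. J.* **29**, 340–348.

ZHENG, X.Y. and YANG, X.Q. (2008) Weak sharp minima for piecewise linear multiobjective optimization in normed spaces. *Nonlinear Anal.* **68**, 3771–3779.
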